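# Exact Posterior Contraction for Penalty-Induced Basis Exploration under Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty-induced prior of Lim, Pyeon and Jeong combines a P-spline roughness penalty with a g-prior and lets the data choose the number of knots. For Gaussian errors, its posterior is known to contract at the minimax rate up to a logarithmic factor. Priors without a roughness penalty satisfy the same bound, so it does not reveal what the penalty contributes. We determine the contraction exactly. For a uniform random design, the posterior minimizes an explicit criterion with leading constant one. For smooth functions this gives the contraction radius together with its constant, which is strictly smaller with the penalty than without it. These results require only centered errors with finite variance, and we show that this condition is also necessary for the known rate to hold uniformly. With more than four moments, that rate holds without the eigenvalue condition on the design. We also improve the rate for the error variance, and we remove the logarithm by changing only the hyperpriors.

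## 1 Introduction

The object of study is the regression model
$$
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
with design points $x_i\in[0,1]^p$ and i.i.d. errors. The unknown function is modeled by a tensor product of B-splines,
$$
f_\theta(u)=\sum_{j_1=1}^{J_1}\cdots\sum_{j_p=1}^{J_p}\theta_{j_1\dots j_p}\prod_{m=1}^p\psi_{j_m}(u_m). \tag{2}
$$
Inference uses a Gaussian likelihood with unknown variance $\sigma^2$, whether or not the errors are Gaussian.

Bayesian basis exploration (BBE) puts a prior on $(J_1,\dots,J_p)$ and thereby adapts to unknown smoothness (de Jonge and van Zanten, 2012; Shen and Ghosal, 2015). Lim et al. (2023) observed that BBE tends to underfit, and they added the roughness penalty of Lang and Brezger (2004) to the prior precision. Their Theorem 1 shows that $\|f-f_0\|_n+|\sigma-\sigma_0|$ contracts at the rate $((\log n)/n)^{\bar\alpha/(2\bar\alpha+p)}$, where $\bar\alpha$ is the harmonic mean of the smoothness indices. It assumes Gaussian errors, integer smoothness, an eigenvalue bound for the design, and exponential tails for the hyperpriors. Related upper bounds under Gaussian errors appear in Jeong (2025), Bach and Klein (2026), and Pyeon et al. (2026).

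Two questions remain open. The first is whether the penalty helps, since BBE alone has the same rate. The closest result is that of Rousseau and Szabó (2020). They showed that a sieve posterior selects dimensions $k$ for which the squared bias plus $k(\log n)/n$ is within a large constant factor of its minimum; see also Edwards (2026) on the logarithmic cost of a knot. Separating the two priors requires the leading constant.

The second question is how much the theorem depends on Gaussian errors. For a Gaussian working likelihood, Kleijn and van der Vaart (2006) assume exponential moments, and Gao et al. (2020) assume sub-Gaussian errors. For penalized least squares on arbitrary designs, the theory of Baraud (2000) uses more than four moments.

In this study, we answer both questions and strengthen the original theorem.

- Theorem 1 obtains the rate of Lim et al. for real smoothness indices, without their eigenvalue condition or their tail conditions on $\tau$ and $\lambda$. It needs more than four moments for a general design, and only two for a regular design. It also improves the rate for $\sigma$. A second part attains the minimax rate with no logarithm under the same moment conditions. Such rates were previously obtained for other priors under light-tailed errors (Huang, 2004; Gao and Zhou, 2016; Gao et al., 2020).
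- Theorem 2 identifies the criterion that the original posterior minimizes, at every Hölder function that is not itself a spline. Corollary 1 deduces the exact contraction radius for smooth functions. The logarithm is really present, and the penalty strictly reduces the constant.
- Theorem 3 shows that two moments are necessary.

Section 2 recalls the prior, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendices.

### 1.1 Notation

For a function $g$, let $\bar g=n^{-1}\sum_i g(x_i)$ and $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. The norms $\|g\|_2$ and $\|g\|_\infty$ are taken over $[0,1]^p$ with Lebesgue measure. A capital letter denotes values at the design points, as in $F=(f(x_i))_{i\le n}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. We write $s_n^2=n^{-1}\sum_i\varepsilon_i^2$, and $\mathbb E_0$ for expectation under (1).

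## 2 Penalty-Induced Basis Exploration

In coordinate $m$, we use splines of fixed order $l_m\ge2$ on $K_m\ge1$ equal intervals, so that $J_m=K_m+l_m-1$. The B-splines are called *uniform* if the exterior knots continue the grid, and *clamped* if they coincide with the endpoints. Both are allowed unless we say otherwise.

Put $\mathcal J=(J_1,\dots,J_p)$ and $J=\prod_mJ_m$. Let $\mathcal F_{\mathcal J}$ be the space of functions (2), let $B_{\mathcal J}$ be its $n\times J$ design matrix, and let $V_{\mathcal J}$ be the column space of $B_{\mathcal J}$. The penalty matrix is defined by
$$
\theta^TP_{\mathcal J}\theta=\sum_{m=1}^p\|\Delta_m^{q_m}\theta\|^2 ,
$$
where $\Delta_m$ takes differences in the index $j_m$ and $1\le q_m\le l_m$. Lim et al. use $q_m=2$ and $l_m\ge4$.

Let $\gamma=(\mathcal J,\tau,\lambda)$, with $\tau\in(0,1]$ and $\lambda>0$. In terms of the B-spline coefficients, the prior in equation (8) of Lim et al. is $\theta\mid\gamma,\sigma^2\sim\mathrm N(0,\sigma^2\Lambda_\gamma^{-1})$, where
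$$
\theta^T\Lambda_\gamma\theta=\kappa^{-2}\bar f_\theta^{\,2}+\lambda^{-1}\big\{(1-\tau)\,\theta^TP_{\mathcal J}\theta+\tau\|f_\theta-\bar f_\theta\|_n^2\big\}. \tag{3}
$$
Here $\kappa>0$ is fixed and $\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma)$ with $a_\sigma,b_\sigma>0$. The parameters $\mathcal J,\tau,\lambda,\sigma^2$ are independent a priori. We always assume that the prior is well defined, meaning that $\Lambda_\gamma$ is almost surely nonsingular.

The *default prior* is the specification proposed by Lim et al. The parameter $\lambda$ is exponential with a fixed rate, and $\tau$ is $\mathrm{Beta}(c_\tau/n,1)$ truncated to $(\tau_0,1)$ for a fixed $\tau_0\in(0,1)$. With $J^+=J-\prod_ml_m+\nu/e$,
$$
\pi(\mathcal J)\propto(\nu/J^+)^{J^+}\,1\{B_{\mathcal J}\text{ has full column rank}\}.
$$
On its support, this prior satisfies $\log\pi(\mathcal J)=-J\log J+O(J)$.

The *BBE prior* has the same $\pi(\mathcal J)$, with $\tau=1$ and the Zellner–Siow choice $\lambda\sim\mathrm{IG}(1/2,1/2)$. It is the competitor in their simulations, with the proper prior in (3) for the intercept.

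## 3 Posterior Contraction Rates

### 3.1 General Bounds

Let $\bar\alpha^{-1}=p^{-1}\sum_m\alpha_m^{-1}$. We use the following conditions.

**(B1)** The function $f_0$ belongs to $\mathcal H_L^\alpha$, where $0<\alpha_m\le l_m$ are real numbers. This class consists of the continuous functions bounded by $L$ whose differences of order $\lceil\alpha_m\rceil$ and step $h>0$ in coordinate $m$ are bounded by $Lh^{\alpha_m}$, for every $m$.

**(B2)** The errors are i.i.d. from a fixed law with mean zero and variance $\sigma_0^2\in(0,\infty)$.

**(B3)** Either $\mathbb E|\varepsilon_1|^r<\infty$ for some $r>4$, or the design is *regular*. The latter means that there are $c_0,C_0>0$ such that, for large $n$,
$$
\max_i g(x_i)^2\le C_0(J+J')\|g\|_n^2\quad\text{whenever }g\in\mathcal F_{\mathcal J}+\mathcal F_{\mathcal J'}\text{ and }J,J'\le c_0n/\log n. \tag{4}
$$

**(B4)** Let $\epsilon_n=((\log n)/n)^{\bar\alpha/(2\bar\alpha+p)}$. Some $\mathcal J^*$ with $K_m^*\asymp\epsilon_n^{-1/\alpha_m}$ satisfies $\pi(\mathcal J^*)\ge n^{-CJ^*}$, and $\pi(\mathcal J)\le e^{-cJ\log J}$ for $J\ge J^*$. Moreover, $\Pi\{\tau\ge n^{-C},\ c\le\lambda\le n^C\}\ge n^{-C}$.

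**(B4′)** Let $\epsilon_n=n^{-\bar\alpha/(2\bar\alpha+p)}$. The B-splines are uniform and $\alpha_m\le q_m$. The prior has $\pi(\mathcal J)\propto e^{-\nu_0J}1\{J\le n/\log^2n\}$ for some $\nu_0>1/2$. The parameter $\lambda$ is exponential, and $\tau\sim\mathrm{Beta}(c_\tau/n,1)$ is not truncated.

Conditions (A1), (A2) and (A4) of Lim et al., together with Gaussian errors, imply (B1)–(B4) for some $L$. Their eigenvalue condition (A3) is not used. The default and BBE priors satisfy (B4) as soon as $B_{\mathcal J^*}$ has full column rank. The prior in (B4′) does not depend on $\alpha$, and the choice $q_m=l_m$ covers the whole range in (B1).

Condition (4) says that the leverages of $V_{\mathcal J}+V_{\mathcal J'}$ are at most $C_0(J+J')/n$. Norm conditions of this kind are standard in model selection (Baraud et al., 2001). Lemma 4 verifies (4) for equispaced grids, and almost surely for i.i.d. designs with a density bounded away from zero.

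**Theorem 1** (Posterior contraction). *Assume (B1)–(B3) and either (B4) or (B4′), with the corresponding $\epsilon_n$. There is a constant $M$ such that, for every $M_n\to\infty$,*
$$
\sup_{f_0\in\mathcal H_L^\alpha}\mathbb E_0\Pi\Big\{\|f-f_0\|_n>M\epsilon_n\ \text{ or }\ |\sigma^2-s_n^2|>M\epsilon_n^2+M_nn^{-1/2}\ \Big|\ y\Big\}\to0 .
$$
*If $\mathbb E\varepsilon_1^4<\infty$, then $s_n^2$ may be replaced by $\sigma_0^2$.*

Since $\epsilon_n^2+n^{-1/2}=o(\epsilon_n)$, this contains Theorem 1 of Lim et al. With four moments, the rate for $\sigma$ is parametric when $\bar\alpha>p/2$. This phenomenon was studied under Gaussian errors by de Jonge and van Zanten (2013).

The proof is in Appendix B. The usual testing argument uses the fact that likelihood ratios have mean one, whereas here their means can be infinite. We therefore compare marginal likelihoods directly. The main tool is Lemma 1, which bounds many projections of the noise simultaneously under a second moment. Its proof rests on the observation that the largest errors occur at random locations, and a subspace with small leverages cannot fit many of them at once.

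### 3.2 Exact Asymptotics

Let $f_{\mathcal J}$ be the $L_2$-projection of $f_0$ onto $\mathcal F_{\mathcal J}$. Write $\theta_{\mathcal J}$ for its coefficients and put $\beta_{\mathcal J}=\|f_0-f_{\mathcal J}\|_2$. Define
$$
E_{\mathcal J}=\begin{cases}1+\theta_{\mathcal J}^TP_{\mathcal J}\theta_{\mathcal J}&\text{for the default prior},\\ J&\text{for the BBE prior},\end{cases}
$$
and
$$
\operatorname{pen}(\mathcal J)=J\log(J^2+nE_{\mathcal J}),\qquad
\mathcal C_n(\mathcal J)=\beta_{\mathcal J}^2+\frac{\sigma_0^2\operatorname{pen}(\mathcal J)}{n},\qquad
\delta_n^2=\min_{\mathcal J}\mathcal C_n(\mathcal J).
$$
In the rest of Section 3, the design points are i.i.d. uniform on $[0,1]^p$ and independent of the errors, as in the simulations of Lim et al. The expectation $\mathbb E_0$ then includes the design.

**Theorem 2** (Exact contraction). *Assume (B2), and let $f_0$ be a fixed function that satisfies (B1) and belongs to no $\mathcal F_{\mathcal J}$. For the default prior and for the BBE prior, and for every $\eta>0$,*
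$$
\mathbb E_0\Pi\Big\{\mathcal C_n(\mathcal J)\le(1+\eta)\delta_n^2,\ \ \big|\|f-f_0\|_n^2-\beta_{\mathcal J}^2\big|\le\eta\delta_n^2\ \Big|\ y\Big\}\to1 .
$$
*The same holds with $\|f-f_0\|_2$ in place of $\|f-f_0\|_n$.*

In particular, the squared error is at most $(1+o(1))\delta_n^2$ in posterior probability, which is an oracle inequality with leading constant one.

The criterion also shows how the penalty acts. We always have $E_{\mathcal J}\lesssim J$, so the penalty never increases the cost of a model to first order. If $E_{\mathcal J}\asymp1$ and $J\le\sqrt n$, the default prior charges $J\log n+O(J)$, as BIC does. The BBE prior charges an additional $J\log J$. For smooth functions, the effect can be computed explicitly.

**Corollary 1** (Exact constant). *Assume (B2). Let $l_m=l\ge4$ and $q_m=2$, and suppose that the B-splines are uniform or that $p\le3$. Let $f_0\in C^l([0,1]^p)$ satisfy $\partial_m^lf_0\not\equiv0$ for every $m$. With $\mathsf B_{2l}$ the Bernoulli number, put*
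$$
A_m=\frac{|\mathsf B_{2l}|}{(2l)!}\|\partial_m^lf_0\|_2^2,\qquad A=\Big(\prod_{m=1}^pA_m\Big)^{1/p},
$$
*and*
$$
\omega=1+\frac{(p-4)_+}{2l+p}\ \text{ for the default prior},\qquad \omega=1+\frac{p}{2l+p}\ \text{ for the BBE prior}.
$$
*Then, for every $\eta>0$,*
$$
\mathbb E_0\Pi\bigg\{\bigg|\Big(\frac n{\log n}\Big)^{\frac{2l}{2l+p}}\|f-f_0\|_n^2-p\,A^{\frac p{2l+p}}\Big(\frac{\omega\sigma_0^2}{2l}\Big)^{\frac{2l}{2l+p}}\bigg|>\eta\ \bigg|\ y\bigg\}\to0 .
$$
*The same holds for $\|f-f_0\|_2$.*

**Remark 1** (The gain from the penalty). For the default prior, the logarithm is present at every function in Corollary 1, so a change such as (B4′) is needed to remove it. The constant, however, is strictly smaller than that of BBE in every dimension. For cubic splines, the limiting ratio of the squared radius of BBE to that of the default prior is about $1.10$, $1.16$ and $1.19$ for $p=1,2,3$.

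### 3.3 Necessity of Two Moments

**Theorem 3** (Moment condition). *Use the default prior. Fix $L>0$ and $0<\alpha_m\le l_m$, and let $\epsilon_n$ be as in (B4). Suppose that the errors are i.i.d. from a fixed nondegenerate law. Then*
$$
\sup_{f_0\in\mathcal H_L^\alpha}\mathbb E_0\Pi\{\|f-f_0\|_n>M_n\epsilon_n\mid y\}\to0\quad\text{for every }M_n\to\infty
$$
*if and only if $\mathbb E\varepsilon_1^2<\infty$ and $\mathbb E\varepsilon_1=0$.*

## 4 Discussion

The roughness penalty lowers the price of a basis function by an explicit amount, which gives theoretical support to the empirical findings of Lim et al. To first order, the contraction radius depends on the error law only through its variance.

The results have three limitations. Theorems 2 and 3 are proved for a uniform random design. The exact constants describe posterior draws, and the model-averaged posterior mean may have a smaller error. Finally, we do not know whether (4) can be dropped from Theorem 1 when the errors have no moment beyond the fourth.

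## Appendices

We repeatedly use the fact that at most $j^p$ configurations $\mathcal J$ satisfy $J\le j$. We also use the standard bounds
$$
\|P_{\mathcal J}\|\le\sum_m4^{q_m},\qquad \|f_\theta\|_\infty\le\max_j|\theta_j|,\qquad \|f_\theta\|_2^2\asymp\|\theta\|^2/J. \tag{5}
$$
Uniformity in $f_0$ is proved by allowing $f_0$ to depend on $n$. For a random design, we argue conditionally on a design sequence that satisfies Lemma 4 and then apply dominated convergence.

### A Details of the Posterior Distribution

Let $\Sigma_\gamma=B_{\mathcal J}\Lambda_\gamma^{-1}B_{\mathcal J}^T$, and define
$$
D_\gamma=\log\det(I+\Sigma_\gamma),\qquad Q_\gamma=y^T(I+\Sigma_\gamma)^{-1}y=\min_\theta\{\|y-B_{\mathcal J}\theta\|^2+\theta^T\Lambda_\gamma\theta\}.
$$
Let $\hat\theta$ be the minimizer and $\hat f$ the corresponding spline. Both depend on $\gamma$. Put
$$
W=2b_\sigma+\|\varepsilon\|^2,\qquad T_\gamma=\|\hat F-F_0\|^2+\hat\theta^T\Lambda_\gamma\hat\theta,\qquad U_\gamma=Q_\gamma-\|\varepsilon\|^2 .
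$$
Writing $F=B_{\mathcal J}\theta$, we have
$$
U_\gamma=\min_\theta\{\|F-F_0\|^2+\theta^T\Lambda_\gamma\theta-2\varepsilon^T(F-F_0)\}=T_\gamma-2\varepsilon^T(\hat F-F_0). \tag{6}
$$
By conjugacy, $d\Pi(\gamma\mid y)\propto\mathcal L_\gamma\,d\Pi(\gamma)$, where
$$
\mathcal L_\gamma=e^{-D_\gamma/2}(1+U_\gamma/W)^{-a_\sigma-n/2}. \tag{7}
$$
The conditional posteriors are
$$
\sigma^2\mid\gamma,y\sim\frac{W+U_\gamma}{\chi^2_{n+2a_\sigma}},\qquad F\mid\gamma,\sigma,y\sim\mathrm N\big(\hat F,\sigma^2\Sigma_\gamma(I+\Sigma_\gamma)^{-1}\big), \tag{8}
$$
with $\hat F=\Sigma_\gamma(I+\Sigma_\gamma)^{-1}y$. In particular, $\|F-\hat F\|^2/\sigma^2$ is stochastically smaller than $\chi^2_J$.

We also need a Demmler–Reinsch basis. On $V_{\mathcal J}$, the quadratic form of the inverse of $\Sigma_\gamma$ is $F\mapsto\min\{\theta^T\Lambda_\gamma\theta:B_{\mathcal J}\theta=F\}$. The form $F\mapsto\min\{\theta^TP_{\mathcal J}\theta:B_{\mathcal J}\theta=F\}$ vanishes at $v_1=n^{-1/2}1_n$. Diagonalize the latter by an orthonormal basis $v_1,v_2,\dots$ of $V_{\mathcal J}$, with eigenvalues $0=\mu_1\le\mu_2\le\cdots$, and extend this to an orthonormal basis of $\mathbb R^n$. By (3), $\Sigma_\gamma v_k=\xi_kv_k$, where
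$$
\xi_1=n\kappa^2,\qquad \xi_k=\frac{\lambda}{(1-\tau)\mu_k+\tau/n}\quad(2\le k\le\dim V_{\mathcal J}), \tag{9}
$$
and the remaining $\xi_k$ are zero. Thus $\xi_2\ge\dots\ge\xi_n$, and the basis does not depend on $(\tau,\lambda)$.

### B Proofs of the Main Results

We first state five lemmas, which are proved in Appendix C. Case (b) of the first is essentially due to Baraud (2000). Case (a) is the one that allows two moments.

**Lemma 1** (Projections of the noise). *Assume (B2). For each $n$, let $\{H_j\}$ be a finite family of deterministic orthogonal projections on $\mathbb R^n$, with $\operatorname{rank}H_j\le d_j\le n$. Suppose that $\sum_jd_j^{-s}\to0$ for a fixed $s>0$, and that one of the following holds:*

*(a) $(H_j)_{ii}\le C_0d_j/n$ for all $i$ and $j$;*

*(b) $\mathbb E|\varepsilon_1|^r<\infty$ for some $r>2s+2$.*

*Then $\max_j\|H_j\varepsilon\|^2/d_j\le\sigma_0^2+o_P(1)$.*

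**Lemma 2** (Approximation). *Assume (B1) and put $a_{\mathcal J}=\sum_mK_m^{-\alpha_m}$. There is $\theta\in\mathbb R^J$ with $\max_j|\theta_j|\lesssim1$ and $\|f_\theta-f_0\|_\infty\lesssim a_{\mathcal J}$, which also has the following properties.*

*(i) If the B-splines are uniform and $\alpha_m\le q_m$, then $\theta^TP_{\mathcal J}\theta\lesssim Ja_{\mathcal J}^2$.*

*(ii) If they are clamped, $f_0\in C^2$, $\alpha_m=q_m=2$ and $K_m\asymp K$, then $\theta^TP_{\mathcal J}\theta\lesssim JK^{-3}$.*

**Lemma 3** (Determinants). *Let $\ell_\gamma=\log(1+n\kappa^2+n\lambda/\tau)$. For every design, $D_\gamma\le J\ell_\gamma$. If $\tau<1$, then also*
$$
D_\gamma\le J\log\Big(C+\frac{n\lambda}{(1-\tau)J}\Big)+C\ell_\gamma .
$$

**Lemma 4** (Designs). *Condition (4) holds for the grids $\prod_m\{1/N_m,2/N_m,\dots,1\}$. It holds almost surely for i.i.d. designs with a density bounded away from zero. For the uniform density, the following also hold almost surely.*

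*(i) For large $n$, $n^{-1}B_{\mathcal J}^TB_{\mathcal J}\succeq cI/J$ whenever $J\le c_0n/\log n$.*

*(ii) Let $f_0$, $f^*\in\mathcal F_{\mathcal J^*}$ and $\rho_n$ be deterministic sequences with $J^*\le n/\log^2n$, $\|f^*-f_0\|_\infty\lesssim1$, $n\|f^*-f_0\|_2^2\lesssim\rho_n$ and $\rho_n/\log n\to\infty$. Uniformly over $J\le n/\log^2n$ and $f\in\mathcal F_{\mathcal J}$,*
$$
\big|\|f-f_0\|_n^2-\|f-f_0\|_2^2\big|\le o(1)\big(\|f-f_0\|_2^2+\rho_n/n\big). \tag{10}
$$

**Lemma 5** (Localization). *Assume (B2) and (B3), taking $c_0=1$ under the moment alternative. Let $\rho_n\lesssim n^{1-c}$. Suppose that there are a deterministic $\mathcal J^*$ with $J^*\to\infty$, a spline $f^*=f_{\theta^*}\in\mathcal F_{\mathcal J^*}$, and a set $\Gamma^*$ of values $\gamma=(\mathcal J^*,\tau,\lambda)$ such that*
$$
J^*+\|F^*-F_0\|^2-\log\Pi(\Gamma^*)+\sup_{\gamma\in\Gamma^*}\big(\theta^{*T}\Lambda_\gamma\theta^*+D_\gamma\big)\lesssim\rho_n. \tag{11}
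$$
*Suppose also that, for some $\nu_1>1/2$,*
$$
\pi(\mathcal J)\le e^{-\nu_1J}\ \text{ if }J\ge C\rho_n,\qquad \pi(\mathcal J)\le n^{-cJ}\ \text{ if }J>n/\log^2n. \tag{12}
$$
*Fix $\eta>0$ and put $z_{\mathcal J}^2=(1+\eta)\sigma_0^2(J+J^*)$. With probability tending to one,*
$$
|\varepsilon^T(F-F_0)|\le z_{\mathcal J}\big(\|F-F_0\|+C\sqrt{\rho_n}\big)\quad\text{for all }F\in V_{\mathcal J},\ J\le c_0n/\log n. \tag{13}
$$
*Moreover, there is $C_1$ such that $\mathcal G_n=\{\gamma:J\le C_1\rho_n,\ T_\gamma\le C_1\rho_n\}$ satisfies $\mathbb E_0\Pi(\mathcal G_n\mid y)\to1$.*

**Proof of Theorem 1.** Let $\rho_n=n\epsilon_n^2$. Condition (12) holds under either assumption on the prior, so we verify (11).

Under (B4), take $\mathcal J^*$ from that condition and $\theta^*$ from Lemma 2. Then $J^*\log n\asymp\rho_n$ and $\|F^*-F_0\|^2\lesssim\rho_n$. Define $\Gamma^*$ by $\tau\ge n^{-C}$ and $c\le\lambda\le n^C$. On this set, (5) gives $\theta^{*T}\Lambda_\gamma\theta^*\lesssim J^*$, and Lemma 3 gives $D_\gamma\lesssim J^*\log n$. Hence (11) holds.

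Under (B4′), take $K_m^*=\lceil\epsilon_n^{-1/\alpha_m}\rceil$, so that $J^*\asymp\rho_n$, and again take $\theta^*$ from Lemma 2. Define $\Gamma^*$ by $1/n\le\tau\le2/n$ and $\epsilon_n^2\le\lambda\le2\epsilon_n^2$. Then $-\log\Pi(\Gamma^*)\lesssim J^*+\log n$. On $\Gamma^*$, Lemma 2(i) and the second bound of Lemma 3 give
$$
\theta^{*T}\Lambda_\gamma\theta^*\lesssim1+\frac{J^*\epsilon_n^2+1/n}{\epsilon_n^2}\lesssim J^*,\qquad D_\gamma\lesssim J^*+\log n .
$$
Hence (11) holds here too.

By Lemma 5, we may restrict attention to $\gamma\in\mathcal G_n$. There $\|\hat F-F_0\|^2\le C_1\rho_n$, and (6) and (13) give $|U_\gamma|\lesssim\rho_n$. Thus $(W+U_\gamma)/n=s_n^2+O(\epsilon_n^2)$. Since $\chi^2_{n+2a_\sigma}/n=1+O_P(n^{-1/2})$, the assertion for $\sigma^2$ follows from (8).

Also by (8), $\|F-\hat F\|^2\le4\sigma_0^2C_1\rho_n$ with posterior probability tending to one. This proves the assertion for $f$. Finally, a fourth moment gives $s_n^2-\sigma_0^2=O_P(n^{-1/2})$. ∎

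**Proof of Theorem 2.** Let $\mathcal J^*$ minimize $\mathcal C_n$. Put $\rho_n=n\delta_n^2$, $f^*=f_{\mathcal J^*}$ and $E^*=E_{\mathcal J^*}$. By (5), $1\le E_{\mathcal J}\lesssim J$. Therefore $\operatorname{pen}(\mathcal J)\ge J\log n$ for every $\mathcal J$, and $\operatorname{pen}(\mathcal J)\lesssim J\log n$ if $J\le n$.

Lemma 2 now gives $\rho_n\lesssim n^{1-c}$. Every $\beta_{\mathcal J}$ is positive and $\beta_{\mathcal J^*}\to0$, so $J^*\to\infty$. Since $J^*\log n\lesssim\rho_n$, both $J^*$ and $\log n$ are $o(\rho_n)$.

The $L_2$-projection onto univariate splines of a fixed order is bounded in the supremum norm, uniformly in the knots (Shadrin, 2001). Applying this in each coordinate gives $\|f^*\|_\infty\lesssim1$. Thus (10) applies, and $\|F^*-F_0\|^2=n\beta_{\mathcal J^*}^2+o(\rho_n)$.

*Step 1: a lower bound for the marginal likelihood.* For the default prior, define $\Gamma^*$ by $\tau_0<\tau\le(1+\tau_0)/2$ and $E^*/J^*\le\lambda\le2E^*/J^*$. For BBE, define it by $\tau=1$ and $1/J^*\le\lambda\le2/J^*$. In both cases,
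$$
-\log\Pi(\Gamma^*)\le J^*\log J^*+O(J^*).
$$
On $\Gamma^*$ we have
$$
\theta^{*T}\Lambda_\gamma\theta^*\lesssim J^*,\qquad D_\gamma\le J^*\log(1+nE^*/J^{*2})+O(J^*+\log n).
$$
The determinant bound follows from Lemma 3 for the default prior and from (9) for BBE. Thus (11) and (12) hold. By (6) and (13), $U_\gamma\le n\beta_{\mathcal J^*}^2+o(\rho_n)$ on $\Gamma^*$. As $W/n\to\sigma_0^2$, equation (7) yields
$$
-2\log\int\mathcal L_\gamma\,d\Pi(\gamma)\le\rho_n/\sigma_0^2+o_P(\rho_n). \tag{14}
$$

*Step 2: a matching upper bound.* By Lemma 5, we may restrict attention to $\gamma\in\mathcal G_n$. All estimates below are uniform on this set. From (6) and (13),
$$
(n+2a_\sigma)\log(1+U_\gamma/W)\ge T_\gamma/\sigma_0^2-C\sqrt{J\rho_n}-o_P(\rho_n). \tag{15}
$$

To bound $D_\gamma$ from below, put $\hat E=1+\hat\theta^TP_{\mathcal J}\hat\theta$ for the default prior and $\hat E=J$ for BBE. By (10), $\|\hat f-f_0\|_2^2\lesssim\rho_n/n$. Hence (5) gives
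$$
\hat E\lesssim J,\qquad E_{\mathcal J}\lesssim\hat E+J\|\hat f-f_{\mathcal J}\|_2^2\lesssim\hat E+J\rho_n/n. \tag{16}
$$
The function $f_0$ is not constant and $\|\hat f-f_0\|_n\to0$, so the empirical variance of $\hat f$ is bounded away from zero. Also $\tau\ge\tau_0$. The inequality $\hat\theta^T\Lambda_\gamma\hat\theta\le C_1\rho_n$ therefore forces
$$
1/\lambda\lesssim\rho_n,\qquad (1-\tau)/\lambda\lesssim\rho_n/\hat E .
$$
Let $G=n^{-1}B_{\mathcal J}^TB_{\mathcal J}$. Lemma 4(i) gives $P_{\mathcal J}\preceq CJG$, so
$$
\Lambda_\gamma\preceq\Big\{\frac{CJ(1-\tau)}{\lambda}+\frac1\lambda+\frac1{\kappa^2}\Big\}G\preceq\frac{CJ\rho_n}{\hat E}\,G .
$$
By (16) and $J\le C_1\rho_n$, we have $J^2+nE_{\mathcal J}\lesssim J\rho_n+n\hat E$. Consequently,
$$
D_\gamma=\log\det(I+n\Lambda_\gamma^{-1}G)\ge J\log\Big(1+\frac{cn\hat E}{J\rho_n}\Big)\ge J\log\frac{c(J^2+nE_{\mathcal J})}{J\rho_n}.
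$$
Adding $-2\log\pi(\mathcal J)\ge2J\log J-CJ$ gives
$$
D_\gamma-2\log\pi(\mathcal J)\ge\operatorname{pen}(\mathcal J)-J\log(C\rho_n/J)\ge\operatorname{pen}(\mathcal J)-C\sqrt{J\rho_n}. \tag{17}
$$
Since $\sqrt{J\rho_n}\le(\operatorname{pen}(\mathcal J)+\rho_n)/\sqrt{\log n}$, the bounds (15) and (17) imply
$$
-2\log\{\pi(\mathcal J)\mathcal L_\gamma\}\ge(1-o(1))\{T_\gamma/\sigma_0^2+\operatorname{pen}(\mathcal J)\}-o_P(\rho_n). \tag{18}
$$

*Step 3: conclusion.* The set $\mathcal G_n$ involves at most $n^p=e^{o(\rho_n)}$ configurations. Comparing (14) and (18), we find that for every $\eta>0$ the posterior concentrates on
$$
T_\gamma+\sigma_0^2\operatorname{pen}(\mathcal J)\le(1+\eta)\rho_n. \tag{19}
$$
On this set, (10) and the inequality $n\mathcal C_n(\mathcal J)\ge\rho_n$ give
$$
n\beta_{\mathcal J}^2-o(\rho_n)\le n\|\hat f-f_0\|_n^2\le T_\gamma\le n\beta_{\mathcal J}^2+\eta\rho_n .
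$$
Together with (19), this yields $\mathcal C_n(\mathcal J)\le(1+\eta+o(1))\delta_n^2$.

The bound (19) also implies $J\lesssim\rho_n/\log n$. By (8), $\|f-\hat f\|_n=o(\delta_n)$ in posterior probability. As $\eta$ is arbitrary, the assertion follows for the empirical norm, and (10) transfers it to the $L_2$-norm. ∎

**Proof of Corollary 1.** We use the following result of Barrow and Smith (1978). For $g\in C^l[0,1]$, let $e_K(g)$ be its $L_2$-distance from the splines of order $l$ on $K$ equal intervals. Then
$$
K^{2l}e_K(g)^2\to\frac{|\mathsf B_{2l}|}{(2l)!}\|g^{(l)}\|_2^2 .
$$
We also use Jackson's inequality $e_K(g)\lesssim K^{-l}\|g^{(l)}\|_2$.

Let $R_m$ be the identity minus the $L_2$-projection onto the splines in coordinate $m$. Dominated convergence gives $K_m^{2l}\|R_mf_0\|_2^2\to A_m$. For $k\ne m$,
$$
\|R_mR_kf_0\|_2\lesssim K_m^{-l}\|R_k\partial_m^lf_0\|_2=o(K_m^{-l})\quad\text{as }K_k\to\infty .
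$$
The $R_m$ are commuting orthogonal projections, so
$$
\sum_mR_m-\sum_{m<k}R_mR_k\preceq I-\prod_m(I-R_m)\preceq\sum_mR_m .
$$
It follows that
$$
\beta_{\mathcal J}^2=(1+o(1))\sum_mA_mK_m^{-2l}\quad\text{as }\min_mK_m\to\infty. \tag{20}
$$
For each fixed $K_m$, we have $\beta_{\mathcal J}\ge\|R_mf_0\|_2>0$, because $\partial_m^lf_0\not\equiv0$. Thus Theorem 2 applies, and $\beta_{\mathcal J}\to0$ forces $\min_mK_m\to\infty$.

Put $K=(n/\log n)^{1/(2l+p)}$, so that $\delta_n^2\lesssim K^{-2l}$. If $\mathcal C_n(\mathcal J)\lesssim K^{-2l}$, then $J\lesssim K^p$, and $K_m\gtrsim K$ by (20). We therefore need only consider $K_m\asymp K$.

Next we evaluate $E_{\mathcal J}$ for the default prior. Let $\theta$ be given by Lemma 2 with $\alpha_m=2$. By (5), $\|\theta_{\mathcal J}-\theta\|^2\lesssim JK^{-4}$. For clamped B-splines and $p\le3$, Lemma 2(ii) gives $E_{\mathcal J}\asymp1$. For uniform B-splines, Lemma 2(i) gives $E_{\mathcal J}\lesssim1+K^{p-4}$.

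For the reverse bound in the uniform case, the differentiation formula for B-splines gives
$$
\|\partial_1^2f_{\mathcal J}\|_2^2\lesssim K^4J^{-1}\theta_{\mathcal J}^TP_{\mathcal J}\theta_{\mathcal J}.
$$
Since $f_{\mathcal J}\to f_0$ in $L_2$, lower semicontinuity gives $\liminf\|\partial_1^2f_{\mathcal J}\|_2\ge\|\partial_1^2f_0\|_2>0$. Hence $E_{\mathcal J}\asymp K^{(p-4)_+}$ in all the cases considered.

For both priors, $J^2\lesssim nE_{\mathcal J}$, and so $\operatorname{pen}(\mathcal J)=(\omega+o(1))J\log n$. With $t_m=K_m/K$, we obtain
$$
K^{2l}\mathcal C_n(\mathcal J)=\sum_mA_mt_m^{-2l}+\omega\sigma_0^2\prod_mt_m+o(1).
$$
The limiting function has compact sublevel sets in $(0,\infty)^p$. It has a unique critical point, given by
$$
A_mt_m^{-2l}=A^{p/(2l+p)}\{\omega\sigma_0^2/(2l)\}^{2l/(2l+p)},\qquad m=1,\dots,p.
$$
By Theorem 2, the posterior of $t$ concentrates at this point. The result follows from (20) and the approximation of the squared error by $\beta_{\mathcal J}^2$ in Theorem 2. ∎

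**Proof of Theorem 3.** Sufficiency follows from Theorem 1 and Lemma 4. For necessity, fix $M>0$ and let $\mathcal B=\{f:\|f-f_0\|_n\le M\epsilon_n\}$. We construct a sequence $f_0\in\mathcal H_L^\alpha$ with $\limsup_n\mathbb E_0\Pi(\mathcal B\mid y)\le1/2$. A diagonal argument then gives a sequence $M_n\to\infty$ for which contraction fails.

By (8) and (9), the posterior of $\bar f$ is symmetric about $n\kappa^2\bar y/(1+n\kappa^2)$. Also $|\bar f-\bar f_0|\le\|f-f_0\|_n$. For large $n$, it follows that $\Pi(\mathcal B\mid y)\le1/2$ whenever $|\bar\varepsilon|>2M\epsilon_n$. This settles the case of finite variance and nonzero mean.

Now let $\mathbb E\varepsilon_1^2=\infty$, so that $s_n\to\infty$ almost surely. It suffices to show that $\Pi(\mathcal B\mid y)\to0$ in probability on the event $|\bar\varepsilon|\le2M\epsilon_n$. We work on that event and put $\rho_n=n\epsilon_n^2$.

*Step 1: the true function.* Let
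$$
f_0(u)=4M\epsilon_n\sum_m\cos(2\pi N_mu_m),\qquad N_m=\lceil(C_2\epsilon_n)^{-1/\alpha_m}\rceil .
$$
If $C_2$ is large enough, then $f_0\in\mathcal H_L^\alpha$ for large $n$.

Suppose that $f\in\mathcal F_{\mathcal J}$ and $K_m\le N_m/(2l_m)$ for some $m$. On each line in direction $m$, we can write $f-f_0=g-4M\epsilon_n\cos(2\pi N_mu_m)$, where $g$ is a spline with $K_m$ pieces. The function $g$ changes sign in at most $l_mK_m\le N_m/2$ periods of the cosine. Each other period contributes at least $(4M\epsilon_n)^2/(4N_m)$ to the squared error. Hence $\|f-f_0\|_2^2\ge2M^2\epsilon_n^2$.

Take $f^*$ from Lemma 2 with $K_m^*=\lceil\epsilon_n^{-1/\alpha_m}\rceil$. By (10), there is $c_1>0$ such that $\mathcal B$ does not meet $\mathcal F_{\mathcal J}$ when $J\log n<c_1\rho_n$.

*Step 2: a self-normalized bound.* We claim that, outside an event of vanishing probability,
$$
|\varepsilon^T(F-F_0)|\lesssim s_n\sqrt{J\log n+\rho_n}\,\big(\|F-F_0\|+\sqrt{\rho_n}\big)\quad\text{for all }\mathcal J\text{ and }F\in V_{\mathcal J}. \tag{21}
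$$
For $J>c_0n/\log n$, this is the Cauchy–Schwarz inequality. For smaller $J$, the contribution of $\bar\varepsilon1_n$ is at most $2M\sqrt{\rho_n}\|F-F_0\|$. It remains to treat $\tilde\varepsilon=\varepsilon-\bar\varepsilon1_n$.

Condition on the unordered errors. Then $\tilde\varepsilon$ is a uniform random permutation of numbers $w_1,\dots,w_n$, indexed so that $|w_1|\ge\dots\ge|w_n|$. Its conditional second-moment matrix is at most $2s_n^2I$. In particular, $\tilde\varepsilon^T(F^*-F_0)=O_P(s_n\sqrt{\rho_n})$.

Let $H$ project onto $V_{\mathcal J}+V_{\mathcal J^*}$ and put $d=J+J^*$. The conditional mean of $\|H\tilde\varepsilon\|$ is at most $s_n\sqrt{2d}$. Following Maurey (1979), reveal the positions of $w_1,w_2,\dots$ in turn. By (4), exchanging $w_k$ with a later term changes $\|H\tilde\varepsilon\|$ by at most $4|w_k|\sqrt{C_0d/n}$, and this bounds the $k$th martingale difference. Azuma's inequality gives
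$$
\mathbb P\{\|H\tilde\varepsilon\|>s_n\sqrt d\,(\sqrt2+t)\}\le e^{-t^2/(32C_0)} .
$$
Take $t=C\sqrt{\log n}$ and a union bound over $\mathcal J$. Writing $F-F_0=(F-F^*)+(F^*-F_0)$ then proves (21).

*Step 3: the posterior odds.* Let $X_{\mathcal J}=2\sup|\varepsilon^T(F-F_0)|$, with the supremum over $f\in\mathcal B\cap\mathcal F_{\mathcal J}$. Then $X_{\mathcal J}/W\le2M\epsilon_n/s_n\to0$. Bound the likelihood on this set by its supremum and integrate out $\sigma^2$. In the normalization (7), the contribution of the set to the posterior numerator is at most
$$
\pi(\mathcal J)(1-X_{\mathcal J}/W)^{-a_\sigma-n/2}\le\pi(\mathcal J)\exp(CX_{\mathcal J}/s_n^2).
$$
For $J\log n\ge c_1\rho_n$, the exponent is uniformly $o_P(J\log n)$ by (21), while $\log J\gtrsim\log n$. By Step 1, the whole numerator is therefore at most $e^{-c_2\rho_n}$ for some $c_2>0$.

For the denominator, fix $u>0$ and define $\mathcal J'$ by $K_m'=\lceil(u/\epsilon_n)^{1/\alpha_m}\rceil$. Then $J'\log n\le2u^{p/\bar\alpha}\rho_n$ for large $n$. Restrict $\lambda$ to $[1,2]$. By (6), (21) and Lemma 2, we have $U_\gamma\le C_us_n\rho_n$. By Lemma 3, $D_\gamma-2\log\pi(\mathcal J')\le CJ'\log n$, with $C$ independent of $u$. The denominator is thus at least
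$$
\exp\{-Cu^{p/\bar\alpha}\rho_n-o_P(\rho_n)\}.
$$
Choosing $u$ with $Cu^{p/\bar\alpha}<c_2$ completes the proof. ∎

### C Proofs of the Remaining Technical Results

We use three published inequalities.

*Talagrand's inequality* (Klein and Rio, 2005, Theorem 1.1). Let $X$ be a countable supremum of sums of independent centered terms. Suppose that each term is bounded by $b$ in absolute value and each sum has variance at most $v$. Then
$$
\mathbb P\{X\ge\mathbb EX+t\}\le\exp\{-t^2/(2v+4b\,\mathbb EX+3bt)\}.
$$

*The matrix Chernoff inequality* (Tropp, 2012, Theorem 1.1). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $h$, with $\|\mathbb EY\|\le\mu$. Then $\mathbb P\{\|Y\|\ge t\}\le d(e\mu/t)^{t/h}$.

*The matrix Bernstein inequality* (Tropp, 2012, Theorem 1.4). Let $w_i\in\mathbb R^d$ be i.i.d. with $\|w_i\|^2\le R$ and $\|\mathbb Ew_1w_1^T\|\le C$. For $0<\eta\le1$,
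$$
\mathbb P\Big\{\Big\|n^{-1}\sum_iw_iw_i^T-\mathbb Ew_1w_1^T\Big\|>\eta\Big\}\le2d\,e^{-c\eta^2n/R}. \tag{22}
$$

**Proof of Lemma 1.** The assumption implies $\min_jd_j\to\infty$. Fix $j$ and drop it from the notation. In case (a), set $h_i=C_0d/n$ and $\zeta=1/4$. In case (b), set $h_i=H_{ii}$ and $\zeta=(s+1)/r<1/2$. In both cases $H_{ii}\le h_i$ and $\sum_ih_i\lesssim d$.

Let $\mathcal I=\{i:\sqrt{h_i}|\varepsilon_i|>d^\zeta\}$, and let $\varepsilon'$ be $\varepsilon$ with the entries in $\mathcal I$ replaced by zero. Since the errors are centered, $|\mathbb E\varepsilon_i'|\le\sigma_0^2\sqrt{h_i}\,d^{-\zeta}$. Thus $\|\mathbb E\varepsilon'\|^2\lesssim d^{1-2\zeta}=o(d)$.

The variable $X=\|H(\varepsilon'-\mathbb E\varepsilon')\|$ is the supremum of $\sum_iu_i(\varepsilon_i'-\mathbb E\varepsilon_i')$ over unit vectors $u$ in the range of $H$. These vectors satisfy $|u_i|\le\sqrt{h_i}$. Apply Talagrand's inequality with $b=2d^\zeta$, $v=\sigma_0^2$ and $\mathbb EX\le\sigma_0\sqrt d$. For each $\eta>0$, it gives
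$$
\mathbb P\{X>(\sigma_0+\eta)\sqrt d\}\le\exp(-c_\eta d^{1/2-\zeta})\lesssim d^{-s}.
$$
The sum of these probabilities over $j$ tends to zero. It remains to bound $H(\varepsilon-\varepsilon')$.

In case (b),
$$
\mathbb P\{\mathcal I\neq\emptyset\}\lesssim d^{-r\zeta}\sum_iH_{ii}^{r/2}\le d^{1-r\zeta}=d^{-s}.
$$
Hence $\varepsilon'=\varepsilon$ for all $j$ with probability tending to one.

In case (a), write $h=C_0d/n$. With $e_i$ the coordinate vectors, consider $Y=\sum_{i\in\mathcal I}He_ie_i^TH$ as an operator on the range of $H$. It is a sum of independent positive semidefinite terms of norm at most $h$. Chebyshev's inequality gives $\|\mathbb EY\|\le\mathbb P\{1\in\mathcal I\}\le\sigma_0^2hd^{-1/2}$. With $k=2s+2$, the matrix Chernoff inequality yields
$$
\mathbb P\{\|Y\|\ge kh\}\le d\,(e\sigma_0^2d^{-1/2}/k)^k\lesssim d^{-s}.
$$
Every $i\in\mathcal I$ satisfies $\varepsilon_i^2>n/(C_0\sqrt d)\ge\sqrt n/C_0$. Therefore, with probability tending to one and simultaneously for all $j$,
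$$
\frac{\|H(\varepsilon-\varepsilon')\|^2}{d}\le\frac{\|Y\|}{d}\sum_{i\in\mathcal I}\varepsilon_i^2\le\frac{kC_0}{n}\sum_{i=1}^n\varepsilon_i^2\,1\{\varepsilon_i^2>\sqrt n/C_0\}.
$$
The last expression does not depend on $j$, and its expectation tends to zero. ∎

**Proof of Lemma 2.** We use a standard quasi-interpolant. For each tensor-product B-spline, choose a cell of $[0,1]^p$ in its support. Given $g$, interpolate it on an equispaced grid in that cell by a polynomial of degree less than $l_m$ in each $u_m$. Let $\theta_j(g)$ be the coefficient of the $j$th B-spline in this polynomial.

Up to scaling, there are finitely many local knot patterns. Hence $|\theta_j(g)|$ is at most a constant times the supremum of $|g|$ on the cell. The functionals also return the exact coefficients of polynomials of these degrees. Set $\theta_j=\theta_j(f_0)$, so that $\max_j|\theta_j|\lesssim1$.

Consider a box in $[0,1]^p$ with sides $O(1/K_m)$. Let $I_m$ be Lagrange interpolation in coordinate $m$ at $\lceil\alpha_m\rceil$ equispaced nodes. Whitney's theorem bounds the error of best uniform approximation by polynomials of degree less than $k$ by a constant times the largest $k$th difference (DeVore and Lorentz, 1993, Chapter 6). Thus $|f_0-I_mf_0|\lesssim K_m^{-\alpha_m}$ on the box.

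The $I_m$ are uniformly bounded, so telescoping shows that $g=I_1\cdots I_pf_0$ satisfies $|f_0-g|\lesssim a_{\mathcal J}$ on the box. Hence $|\theta_j-\theta_j(g)|\lesssim a_{\mathcal J}$ whenever the cell chosen for $j$ lies in the box. The partition of unity now gives $\|f_\theta-f_0\|_\infty\lesssim a_{\mathcal J}$.

For (i), the polynomial $g$ has degree less than $q_m$ in $u_m$. By Marsden's identity, its uniform B-spline coefficients form a polynomial of degree less than $q_m$ in $j_m$. They are annihilated by $\Delta_m^{q_m}$, so every entry of $\Delta_m^{q_m}\theta$ is $O(a_{\mathcal J})$.

For (ii), the polynomial $g$ is affine in each variable, and its coefficients are its values at the Greville points. These points are equispaced except for a bounded number at each end. Thus all but $O(J/K)$ second differences of $\theta$ are $O(K^{-2})$. The others are $O(K^{-1})$, as is seen by taking $g$ constant and using that $f_0$ is Lipschitz. ∎

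**Proof of Lemma 3.** Write $B=B_{\mathcal J}$ and $P=P_{\mathcal J}$. The number $e^{D_\gamma}$ is the product of the generalized eigenvalues of the pair $(\Lambda_\gamma+B^TB,\Lambda_\gamma)$. By (3), $\Lambda_\gamma\succeq\min(\kappa^{-2},\tau/\lambda)B^TB/n$. Each eigenvalue thus lies in $[1,e^{\ell_\gamma}]$, which proves the first bound.

Let $S=(\ker P)^\perp$. It has codimension $k_0=\prod_mq_m$ and dimension $J_0=J-k_0$, and we may assume $J_0\ge1$. By interlacing, the product of all but the $k_0$ largest eigenvalues is at most the product of the eigenvalues of the pair restricted to $S$. With $t=\lambda/(1-\tau)$, we have $\Lambda_\gamma\succeq P/t$. Therefore
$$
e^{D_\gamma}\le e^{k_0\ell_\gamma}\,\frac{\det\{(P+tB^TB)|_S\}}{\det(P|_S)} .
$$
The denominator is positive, and up to sign it is a coefficient of the characteristic polynomial of the integer matrix $P$. It is therefore at least one.

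Since $\operatorname{tr}(B^TB)\le n$, the arithmetic–geometric mean inequality bounds the numerator by $(C+nt/J_0)^{J_0}$. For $C\ge1$, the function $x\mapsto x\log(C+nt/x)$ is increasing, so $J_0$ may be replaced by $J$. ∎

**Proof of Lemma 4.** Let $\mu$ be Lebesgue measure or the uniform measure on the grid. For a function space $S$, let $k(S)$ be the smallest constant such that $g^2\le k(S)\|g\|_{L_2(\mu)}^2$ on the support of $\mu$ for all $g\in S$. This is the supremum of the diagonal of the projection kernel. It is monotone in $S$, multiplicative under tensor products, and subadditive for two spaces whose projections commute.

First let $S$ and $S'$ be univariate spline spaces of order $l$, with $K\ge K'$ intervals. We show that $k(S+S')\lesssim K$. This is trivial for a grid with at most $CK$ points, so assume that the grid is finer or that $\mu$ is Lebesgue measure.

Let $g\in S+S'$ have norm one. Consider a piece of the common partition with length at least $1/(3K)$. By Markov's polynomial inequality, $|g|$ exceeds half its maximum over the piece on a subinterval of measure at least $c/K$. Hence $|g|\lesssim K^{1/2}$ on the piece, and Markov's inequality gives $|g^{(j)}|\lesssim K^{j+1/2}$ there.

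Any three consecutive breakpoints span at least $1/K$, and $0$ and $1$ belong to both partitions. A shorter piece therefore lies between two long ones. The function $g^{(l-2)}$ is continuous, and it is affine on the short piece, so it is $O(K^{l-3/2})$ there. Integrating from an endpoint gives $|g|\lesssim K^{1/2}$ on the short piece as well.

In dimension $p$, replace in each coordinate the space with more intervals by the sum of the two spaces. The two spaces in each coordinate are then nested, so the projections onto the two enlarged tensor products commute. It follows that
$$
k(\mathcal F_{\mathcal J}+\mathcal F_{\mathcal J'})\lesssim J+J' .
$$
This proves (4) for grids.

For a density bounded away from zero, the same bound holds with $\mu$ replaced by the design law. Let $\phi$ be the vector of an orthonormal basis of $\mathcal F_{\mathcal J}+\mathcal F_{\mathcal J'}$ under that law. Apply (22) to $w_i=\phi(x_i)$, with $\eta=1/2$ and $R\lesssim c_0n/\log n$. If $c_0$ is small, the failure probabilities are summable over all pairs and all $n$. Almost surely, the squared empirical and population norms then agree within a factor of two on all these spaces for large $n$. This proves (4), and with (5) it proves (i).

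For (ii), take $\mathcal J'=\mathcal J^*$ and append the function $(n/\rho_n)^{1/2}(f^*-f_0)$ to $\phi$. Now $R\lesssim n/\log^2n+n/\rho_n=o(n/\log n)$. By (22) and the Borel–Cantelli lemma, the empirical and population Gram matrices differ by $o(1)$ in norm, uniformly in $\mathcal J$. In this system, $f-f_0$ has a coefficient vector with squared norm
$$
\|f-f^*\|_2^2+\rho_n/n\lesssim\|f-f_0\|_2^2+\rho_n/n .
$$
This gives (10). ∎

**Proof of Lemma 5.** Let $\bar J=c_0n/\log n$. For $J\le\bar J$, let $H_{\mathcal J}$ project onto $V_{\mathcal J}+V_{\mathcal J^*}$. For every $s>1$, we have $\sum_{\mathcal J}J^{-s}\le(\sum_jj^{-s})^p<\infty$. Since $J^*\to\infty$, it follows that $\sum_{\mathcal J}(J+J^*)^{-s}\to0$.

Under either alternative in (B3), Lemma 1 thus gives $\|H_{\mathcal J}\varepsilon\|\le z_{\mathcal J}$ for all $J\le\bar J$, with probability tending to one. Also $\varepsilon^T(F^*-F_0)=O_P(\sqrt{\rho_n})$ and $\min_{\mathcal J}z_{\mathcal J}\to\infty$. Writing $F-F_0=(F-F^*)+(F^*-F_0)$ proves (13).

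Now choose $\eta$ with $(1+\eta)^3/2<\nu_1$. All the following bounds hold with probability tending to one.

*Step 1: the denominator.* By (6), (11) and (13), $U_\gamma\le C\rho_n$ on $\Gamma^*$. Since $W/n\to\sigma_0^2$, we obtain $\int\mathcal L_\gamma\,d\Pi\ge e^{-C_3\rho_n}$ for some $C_3$. It suffices to show that the integral over $\mathcal G_n^c$ is $o(e^{-C_3\rho_n})$.

*Step 2: models with $J\le\bar J$.* By (6) and (13),
$$
U_\gamma\ge T_\gamma-2z_{\mathcal J}\sqrt{T_\gamma}-Cz_{\mathcal J}\sqrt{\rho_n}\ge-(1+\eta)^2\sigma_0^2J-C\rho_n. \tag{23}
$$
The last expression is uniformly $o(n)$ in absolute value, and $D_\gamma\ge0$. Hence
$$
\log\mathcal L_\gamma\le(1+\eta)^3J/2+C\rho_n .
$$
By (12), the models with $C_4\rho_n<J\le\bar J$ make a negligible contribution if $C_4$ is large.

If $J\le C_4\rho_n$ and $T_\gamma>C_1\rho_n$, the first inequality in (23) gives $U_\gamma\ge C_1\rho_n/4$ for large $C_1\ge C_4$. Then $\mathcal L_\gamma\le e^{-cC_1\rho_n}$, which is also negligible if $C_1$ is large.

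*Step 3: models with $J>\bar J$.* We show that
$$
\sup_{\gamma:J>\bar J}\frac{\log\mathcal L_\gamma}{J\log n}\le o_P(1). \tag{24}
$$
By (12), these models then contribute at most $e^{-cn}$, which finishes the proof.

Fix $u\in(0,1)$, and consider polynomially many deterministic subspaces of dimension at most $un$. Lemma 1(a) applies to them with $d_j=un$ and $C_0=1/u$, because leverages never exceed one. Uniformly over these subspaces $S$,
$$
\operatorname{dist}^2(\varepsilon,S)\ge(1-u-o_P(1))W. \tag{25}
$$

Let $u<1/4$. If $\bar J<J\le un-1$, apply (25) to $V_{\mathcal J}+\mathbb RF_0$. This gives $Q_\gamma\ge(1-2u)W$, and hence $\log\mathcal L_\gamma\le Cun\le C'uJ\log n$.

If $un-1<J\le n^2$, put $k=\lfloor(1-u^2)n\rfloor-1$ and $t=1+\xi_k$, in the notation of (9). Then $D_\gamma\ge(k-1)\log t$. The span of $v_1,\dots,v_k,F_0$ does not depend on $(\tau,\lambda)$. Applying (25) to these spans, with $1-u^2$ in place of $u$, gives
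$$
Q_\gamma\ge t^{-1}\sum_{i>k}(v_i^Ty)^2\ge\frac{u^2W}{2t}.
$$
The ratio $W/(2b_\sigma+Q_\gamma)$ is therefore bounded by both $2t/u^2$ and $W/(2b_\sigma)$. In (7), use the first bound for $k-1$ of the $n+2a_\sigma$ powers in $\mathcal L_\gamma^2$ and the second for the rest. The factors of $t$ cancel, and
$$
2\log\mathcal L_\gamma\le(k-1)\log\frac{2}{u^2}+(n+2a_\sigma-k+1)\log\frac{W}{2b_\sigma}\le2u^2n\log n
$$
for large $n$. Thus $\log\mathcal L_\gamma\le2uJ\log n$.

Finally, if $J>n^2$, then $\log\mathcal L_\gamma\le(a_\sigma+n/2)\log\{W/(2b_\sigma)\}\le n\log n$. Since $u$ is arbitrary, (24) follows. ∎
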